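# Cuts with Nearby Roots and Hard Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hunsaker and Tovey proved that branching on variables needs $2^{n/30}$ nodes on Chvátal's random knapsack instances, even when all simple lifted cover inequalities are present. We show how far this can be strengthened, for the same instances and the same kind of branching, with probability going to 1. With simple lifted covers the smallest tree has $2^n/n^{3/2}$ nodes up to logarithmic factors, as it does with no cuts. With arbitrary liftings of minimal covers of two or more items it has $2^{n-\Theta(\sqrt n)}$ nodes. For every fixed $\rho<1/2$, it remains exponential after we add every valid inequality that is tight at two feasible 0-1 points within Hamming distance $\rho n$, whatever its coefficients. The constant $1/2$ is best possible: at distance $n/2+1$, one node suffices.

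Knapsack problems are a standard source of lower bounds for branch-and-bound. Jeroslow [9] gave explicit instances on which branching on variables takes exponential time, and Chvátal [3] proved a bound of $2^{n/10}$ for almost all instances from a simple distribution. Gu, Nemhauser, and Savelsbergh [7] constructed instances that stay hard in the presence of simple lifted cover inequalities. Hunsaker and Tovey [8] then proved a bound of $2^{n/30}$ for Chvátal's distribution with all of these inequalities added.

Later work has treated other algorithms and other instances. Jukna and Schnitger [10] allow memoization and arbitrary bounding rules. Dey, Dubey, and Molinaro [5] and Gläser and Pfetsch [6] prove lower bounds for general disjunctions on problems with many constraints. We know of no published improvement of the bound in [8]. Its proof relies on the lifted coefficients being 0, 1, or 2. Other lifting procedures give fractional coefficients [1] or exponentially large ones [2].

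In this paper we use a different feature of lifted covers. However it is lifted, a minimal cover inequality stays tight at two feasible points that differ in only two coordinates. We show that this alone forces a tree with $2^{n-O(\sqrt n)}$ nodes. The tree remains exponential when the two points may differ in any fixed fraction of the coordinates below one half. We also construct trees that show the limits of these bounds.

## 1 Statement of the results

Chvátal's instances are

$$\max\Big\{\sum_{i=1}^n a_ix_i \;:\; \sum_{i=1}^n a_ix_i\le r,\ \ x\in\{0,1\}^n\Big\},\qquad r=\Big\lfloor \frac12\sum_{i=1}^n a_i\Big\rfloor, \tag{1}$$

where the $a_i$ are independent and uniform in $\{1,\dots,B\}$ and $B=\lfloor 10^{n/2}\rfloor$.

A *feasible point* is a 0-1 vector that satisfies the constraint, and $P$ is the convex hull of the feasible points. The *slack* of a feasible point $z$ is $(r-az)/B$. A *root* of a valid inequality for $P$ is a feasible point at which it holds with equality.

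Let $\mathcal F$ be a family of valid inequalities, all of which are added to the LP relaxation. We consider trees that branch on variables and in which the relaxation at each leaf is infeasible or has value at most the optimum of (1). Let $T(\mathcal F)$ be the least number of nodes in such a tree.

**Definition 1** *Partition the items into $C,N_0,N_1$, where $|C|\ge2$ and $C$ is a minimal cover for the capacity $r-\sum_{i\in N_1}a_i$. That is, the total weight of $C$ exceeds this capacity and the weight of no proper subset does. A lifted cover inequality is any valid inequality*

$$\sum_{i\in C}x_i+\sum_{i\in N_0}\alpha_ix_i-\sum_{i\in N_1}\alpha_i(1-x_i)\le |C|-1 \tag{2}$$

*with real coefficients $\alpha_i$. It is simple if $N_1=\emptyset$ and the $\alpha_i$ are chosen one at a time, each as large as validity permits.*

Write $\mathcal L$ for the family of lifted cover inequalities and $\mathcal S$ for the simple ones. The family $\mathcal L$ allows up-lifting and down-lifting, whether sequential or simultaneous. The condition $|C|\ge 2$ cannot be dropped. If $z$ is optimal and $z_j=0$, then a multiple of $ax\le az$ has the form (2) with $C=\{j\}$.

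**Theorem 2 (Hunsaker and Tovey)** *With probability going to 1, $T(\mathcal S)\ge 2^{n/30}$.*

Our first two results give the tree sizes for $\mathcal S$ and $\mathcal L$. Logarithms are to base 2.

**Theorem 3** *There is a constant $c>0$ such that, with probability going to 1,*

$$\frac{c\,2^n}{n^{3/2}\log^4n}\le T(\mathcal S)\le T(\emptyset)\le \frac{2^n\log n}{n^{3/2}}.$$

Let $\mathcal D_d$ be the family of all valid inequalities that have two distinct roots at Hamming distance at most $d$. Removing any one item of $C$ from $C\cup N_1$ gives a root of (2), so $\mathcal L\subseteq\mathcal D_2$.

**Theorem 4** *There is a constant $K$ such that, with probability going to 1,*

$$2^{n-K\sqrt n}\le T(\mathcal D_{n^{1/3}})\le T(\mathcal L)\le 2^{n-\sqrt n}.$$

*The upper bound needs only the members of $\mathcal L$ that define facets of $P$.*

The main result locates the distance at which hardness ends. Let $H$ be the binary entropy function, and put

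$$\kappa(\rho)=\max\Big\{\frac{1-H(\rho)}2,\ 1-\rho-H(\rho)\Big\}.$$

This is positive for $0<\rho<1/2$ and tends to 1 as $\rho\to0$.

**Theorem 5** *Fix $0<\rho<1/2$ and $\varepsilon>0$. With probability going to 1:*

*(a) $T(\mathcal D_{\rho n})\ge 2^{(\kappa(\rho)-\varepsilon)n}$.*

*(b) $T(\mathcal D_d)\le 2^{n-2d+3}$ for every integer $2\le d\le n/2+1$, and $T(\mathcal D_{n/2+1})=1$.*

Part (a) follows from a statement about single roots, for which we obtain the exact exponent. Let $\mathcal A_\delta$ be the family of all valid inequalities that have a root with slack at least $\delta$.

**Theorem 6** *Fix $0<\sigma<1$ and $\varepsilon>0$. With probability going to 1,*

$$2^{(1-\sigma-\varepsilon)n}\le T(\mathcal A_{2^{-\sigma n}})\le 2^{(1-\sigma+\varepsilon)n}.$$

The lower bounds in Theorems 4–6 also cover cuts that are valid only at a node and have the required roots there. To see this, let $\Delta(x)$ be the sum of $x_i$ over the variables fixed to 0 and of $1-x_i$ over those fixed to 1. Adding a large multiple of $\Delta(x)$ to the right-hand side makes a local cut globally valid without changing it at the node.

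Section 2 lists the properties of (1) that we need, and Section 3 shows that they hold with probability going to 1. Section 4 derives the four theorems from these properties. Section 5 gives some open questions.

## 2 Properties of a typical instance

Put $w_i=a_i/B$ and $b=r/B$. From now on the *weight* of $x$ is $wx$. We identify 0-1 vectors with sets of items, and a *cover* is a set of weight greater than $b$. The set of the $k$ lightest items is $R_k$. For a vector $u$ indexed by a set $N$ of items, put

$$Z(u)=\sum_{i\in N}w_i\big(u_i-\tfrac12\big).$$

Throughout,

$$\delta_0=\frac1{n\log n},\qquad \eta_0=2^{-n^{2/5}},\qquad m=\lceil 20\sqrt n\rceil .$$

The constants $\sigma,\gamma\in(0,1)$, $\rho\in(0,1/2)$, and the positive integer $L$ will be chosen later.

1. (a) No set of items has weight $b$.

   (b) Every cover contains at least 8 items heavier than $3/5$.

   (c) Every set of $k\ge\sqrt n$ items weighs at least $k^2/(10n)$.

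   (d) We have $w(R_k)\le3/5$ for $k=\lceil1.05\sqrt n\rceil$, and $\sum_k2^{-k}w(R_k)\le\sqrt{\log n}/n$.

   (e) All weights are at least $10\delta_0$. The fourth and fifth largest differ by at least $\delta_0$. No interval of length $\delta_0$ contains more than $\log n$ of them.

2. (a) Two distinct 0-1 points within distance $n^{1/3}$ differ in weight by at least $2n\eta_0$.

   (b) At most $n2^{(1-\sigma)n}$ feasible points have slack less than $2^{-\sigma n}$.

   (c) If $\sigma>1-\kappa(\rho)$, no two of the points in (b) are within distance $\rho n$.

3. Let $N$ omit at most $2\log n$ items, and let $W\subseteq[-3,3]$ be an interval of length $|W|\ge n^{-2}$. The fraction of $u\in\{0,1\}^N$ with $Z(u)\in W$ is $\Theta(|W|/\sqrt n)$, with absolute constants.

4. For every set $G$ of $8m$ items and every $t\in[-2,2]$, some $u\in\{0,1\}^G$ has $|Z(u)-t|\le\eta_0$.

5. Let $J$ and $G$ be any disjoint sets of $\lceil\sigma n\rceil$ and $\lceil\gamma n\rceil$ items. For every $c\in\{-L,\dots,L\}^J$ and every $t$ with $|t|\le w(G)/4$, some $u\in\{0,1\}^{J\cup G}$ has
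$$\sum_{i\in J}c_i\big(u_i-\tfrac12\big)\ge-n\qquad\text{and}\qquad |Z(u)-t|\le 2^{-\sigma n}/n^2 .$$

Properties 4 and 5 must hold for all sets of the stated sizes, because the tree decides which variables remain free.

## 3 The properties hold with probability going to 1

Generate $a_i$ as $\lceil BX_i\rceil$, where the $X_i$ are independent and uniform on $(0,1]$. Then $w_i\ge X_i$, and replacing $w$ by $X$ changes any signed sum of weights by at most $n/B$. For large $n$ this is less than $3^{-n}$, which is negligible beside every tolerance above. In this section we therefore compute with $X$, also in the definition of $Z$.

We write $X(I)=\sum_{i\in I}X_i$ and $\Sigma(I)=\{X(I'):I'\subseteq I\}$. The Lebesgue measure of $S\subset\mathbb R$ is $|S|$.

**Lemma 7** *Properties 1, 2, and 3 hold with probability going to 1.*

**Proof:** A nonempty signed sum of the $X_i$ has density at most 1. So a given 0-1 point has weight within $\delta$ of $b$ with probability $O(\delta+n/B)$. This gives 1(a), which is due to Chvátal, and Markov's inequality gives 2(b). Property 2(a) follows from a union bound over at most $(2n+1)^{n^{1/3}}$ difference vectors.

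For 2(c), put $\delta=2^{-\sigma n}$. Suppose that $z$ and $z'$ have slack less than $\delta$ and differ exactly on $D$, where $1\le|D|\le\rho n$. The sums of $(2z_i-1)X_i$ over $D$ and over its complement are then both $O(\delta)$. These sums are independent, so the probability that such a pair exists is $O(2^{(1+H(\rho))n}\delta^2)$. Using only the sum over $D$, it is also $O(2^{(\rho+H(\rho))n}\delta)$. One of the two bounds tends to 0 when $\sigma>1-\kappa(\rho)$.

As in [8], Property 1(b) holds because the items of weight at most $3/5$ have total weight $(9/50+o(1))n$, while $b=(1/4+o(1))n$. For 1(c), the probability that some $k$ items weigh less than $t=k^2/(10n)$ is at most $\binom nk t^k/k!\le(e^2/10)^k$. We sum this over $k\ge\sqrt n$.

The $j$th smallest $X_i$ has mean $j/(n+1)$ and standard deviation at most $\sqrt j/n$. Thus the first sum in 1(d) converges in probability to $1.05^2/2<3/5$, and the second has mean $O(1/n)$.

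A given spacing of the order statistics is less than $t$ with probability at most $nt$. This proves the first two parts of 1(e). The last part fails with probability at most $n(2n\delta_0)^{\lfloor\log n\rfloor}$, which tends to 0.

For Property 3, let $u$ be uniform in $\{0,1\}^N$. Add to $Z(u)$ two independent variables that are uniform on $[-n^{-3},n^{-3}]$. The sum has density

$$\frac1{2\pi}\int_{\mathbb R}\cos(t\xi)\Big(\frac{\sin (\xi/n^3)}{\xi/n^3}\Big)^2\prod_{i\in N}\cos(X_i\xi/2)\,d\xi$$

at $t$. We split the integral into three ranges.

With probability going to 1, $n/4\le\sum_{i\in N}X_i^2\le n$ for all the sets $N$ in question. Since $e^{-s^2}\le\cos s\le e^{-s^2/2}$ for $|s|\le1$, the range $|\xi|\le1/4$ contributes $\Theta(n^{-1/2})$, uniformly for $|t|\le4$. The range $|\xi|\ge n^8$ contributes $O(n^{-2})$.

There is a constant $\vartheta<1$ with $E|\cos(X_i\xi/2)|\le\vartheta$ for all $|\xi|\ge1/4$. Hence the integral of $\prod_{i\in N}|\cos(X_i\xi/2)|$ over the remaining range has mean at most $2n^8\vartheta^{|N|}$. By Markov's inequality and a union bound over $n^{O(\log n)}$ sets, it is at most $1/n$ for every $N$, with probability going to 1.

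The density is therefore $\Theta(n^{-1/2})$ on $[-4,4]$. Shrinking or enlarging $W$ by $3n^{-3}$ at each end gives Property 3. ■

The next three lemmas adapt a scheme of Conlon, Fox, and Pham [4] to real weights. In that scheme one grows the subset sums modulo a single item, passes to a dense subset of an interval, and then adds such subsets together. The almost-period argument in Lemma 8 follows theirs, and Lemma 9 is a continuous form of their Lemma 2.5.

Let $\mu$ be the uniform probability measure on the circle $\mathbb R/\theta\mathbb Z$. A set *fills a fraction $p$ modulo $\theta$* if its image in this circle has measure at least $p$. We use Kneser's inequality [11]: nonempty compact subsets $V,V'$ of a circle satisfy $\mu(V+V')\ge\min\{1,\mu(V)+\mu(V')\}$.

**Lemma 8** *Fix $0<\theta\le1$, $h\ge\log n$, a set $I$ of $k$ items, and a compact set $S$ that fills a fraction $2^{-h}$ modulo $\theta$. Then $S+\Sigma(I)$ fills a fraction $1-1/n$ modulo $\theta$, except with probability at most $(52/k)^kk^{5h}$.*

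**Proof:** Work on the circle and reveal the items one at a time. A step replaces the current set $U$ by $U\cup(U+X_i)$. Its gain in measure is $g(X_i)$, where $g(s)=\mu((U+s)\setminus U)$.

Put $\nu=\min\{\mu(U),1-\mu(U)\}$ and suppose $\nu>0$. The function $g$ is continuous and subadditive, and it is unchanged when $U$ is complemented. The function $\nu-g$ is nonnegative with mean $\nu^2$. So the sets $V_t=\{s:g(s)\le t\}$ satisfy $\mu(V_{\nu/3})\le3\nu/2<1$.

For $0<t\le\nu/3$, the sum of $\lfloor\nu/(3t)\rfloor\ge\nu/(6t)$ copies of $V_t$ lies in $V_{\nu/3}$. Kneser's inequality gives $\mu(V_t)\le9t$. The density of $X_i$ modulo $\theta$ with respect to $\mu$ is at most $\theta\lceil1/\theta\rceil\le2$.

Call a step *short* if $\nu>0$ and its gain is at most $\nu/3$, and *long* otherwise. Given the past, for every $t>0$, a step is short with gain at most $t$ with probability at most $18t$.

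Assign the factor $ke^{-kg}$ to a short step with gain $g$, and the factor 1 to a long step. Each factor has conditional mean at most

$$1+k\int_0^\infty ke^{-kt}\,18t\,dt=19.$$

The product of the factors thus has mean at most $19^k$.

Suppose the final measure is less than $1-1/n$. Each long step multiplies $\mu(U)$ by at least $4/3$ or multiplies $1-\mu(U)$ by at most $2/3$. So there are at most $3h+2\log n\le5h$ long steps. The gains sum to at most 1, so the product is at least $k^{k-5h}e^{-k}$. Markov's inequality finishes the proof, since $19e<52$. ■

**Lemma 9** *Let $S\subseteq[s,s']$ be compact, and suppose it fills a fraction $1-1/n$ modulo $X_j$ for every $j\in A$. Then $S+\Sigma(A)$ omits measure at most $s'-s+1$ from $[s,s'+X(A)]$.*

**Proof:** If $U\supseteq S$ is compact, then $(U+X_j)\setminus U$ meets every residue class modulo $X_j$ that $U$ meets. Indeed, we can add $X_j$ to the largest point of $U$ in the class. Adding item $j$ therefore increases the measure by at least $(1-1/n)X_j$. Hence $|S+\Sigma(A)|\ge X(A)-1$. ■

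**Lemma 10** *Property 4 holds with probability going to 1.*

**Proof:** Apply Lemma 8 with $S=[0,\eta_0/4]$, $h=n^{2/5}+2$, and $\theta=X_j$, for every set $I$ of $m$ items and every $j\notin I$. The total failure probability is at most

$$n\binom nm(52/m)^mm^{5h}\le n(0.36)^mm^{5h}\to0 .$$

Assume there is no failure and that 1(c) holds for $X$.

Given $G$, split its $2m$ lightest items into $I_1,I_2$ of size $m$, and the others into $A_1,A_2$ of size $3m$. For $\ell=1,2$, Property 1(c) gives

$$M_\ell:=X(I_\ell\cup A_\ell)\ge X(I_1)+X(I_2)+40.$$

By Lemma 9, $S_\ell=S+\Sigma(I_\ell\cup A_\ell)$ omits measure at most $X(I_\ell)+2$ from $[0,M_\ell]$.

Let $\tau=X(G)/2+t$ with $|t|\le2$. The intervals $[0,M_1]$ and $[\tau-M_2,\tau]$ overlap in length at least $\min\{M_1,M_2\}-2$, which exceeds the total omitted measure. So $S_1$ meets $\tau-S_2$, and $\tau$ is within $\eta_0/2$ of $\Sigma(G)$. ■

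The next proof starts by tracking the measure of a neighborhood of the subset sums, an idea used by Lueker [12].

**Lemma 11** *Property 5 holds with probability going to 1.*

**Proof:** Put $\zeta=2^{-\lceil\sigma n\rceil}n^{-3}$, $f=\lceil2n/\log n\rceil$, and $k=\lceil n/\log^{1/3}n\rceil$.

*Step 1.* For a fixed $J$, build $[0,\zeta]+\Sigma(J)$ one item at a time. The current set $U$ always has $|U|\le n^{-3}$, and $E|U\cap(U+X_j)|\le|U|^2$. So a step multiplies the measure by at least $2-1/n$, except with conditional probability at most $n^{-2}$. The probability of $f$ or more exceptions is at most $2^nn^{-2f}\le2^{-3n}$. With probability going to 1, every $J$ therefore satisfies

$$\big|[0,\zeta]+\Sigma(J)\big|\ge n^{-3}2^{-f-1}. \tag{3}$$

*Step 2.* Given $J$ satisfying (3) and a vector $c$, let

$$Y=\Big\{u\in\{0,1\}^J:\ \sum_{i\in J} c_i\big(u_i-\tfrac12\big)\ge-n,\ \ |Z(u)|\le k\Big\}.$$

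By Hoeffding's inequality, $Y$ omits a fraction at most $e^{-2n/L^2}+2e^{-2k^2/n}=o(2^{-f})$ of $\{0,1\}^J$. The omitted points account for measure $o(n^{-3}2^{-f})$ in (3). Hence the set $S=Z(Y)+[0,\zeta]$ has measure at least $n^{-3}2^{-f-2}$.

Since $S\subseteq[-k,k+1]$, it fills a fraction $|S|/(2k+2)$ modulo any $\theta\le1$. We may thus use Lemma 8 with $h=O(n/\log n)$.

*Step 3.* Fix $c$ and disjoint sets $J,I,A,D$ with $|I|=k$ and $|A|=|D|=\lfloor\gamma n/10\rfloor$. There are $2^{O(n)}$ choices, so events of probability $2^{-\omega(n)}$ can be excluded for all choices at once.

Condition on the weights in $J\cup A$. We may assume that they satisfy (3) and, by 1(c), that $X(A)=\Omega(n)$. By Lemmas 8 and 9, the set $S'=S+\Sigma(I\cup A)$ omits measure at most $3k+2$ from $[0,X(A)]$, except with probability $n(52/k)^kk^{5h}=2^{-\omega(n)}$. It then omits measure at most $\nu=O(k/n)=o(1)$ from some interval $[s-1,s+1]\subseteq[0,X(A)]$.

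Condition also on the weights in $I$. For fixed $\tau\in[s,s+1]$, the events $\tau-X_j\notin S'$, for $j\in D$, are independent and have probability at most $\nu$. So $\tau\in S'+\Sigma(D)$, except with probability $\nu^{|D|}=2^{-\omega(n)}$. Apply this to a grid of $2^{O(n)}$ points with spacing at most $\zeta$. We find that every point of $[s,s+1]$ is within $2\zeta$ of $Z(Y)+\Sigma(I\cup A\cup D)$.

*Step 4.* Given $G$, let $A\cup D$ consist of its lightest items, let $I$ be any $k$ others, and let $G'$ be the rest. Adding the items of $G'$ one at a time moves $[s,s+1]$ in steps of at most 1. So every point of $[X(A),X(G')]$ is within $2\zeta$ of $Z(Y)+\Sigma(G)$.

We have $X(A)\le X(G)/5$ and $X(G')\ge 4X(G)/5-k$, where $k=o(X(G))$. The interval thus contains $X(G)/2+t$ for all the required $t$. Since $2\zeta=o(2^{-\sigma n}/n^2)$, Property 5 follows. ■

## 4 The properties determine the size of the trees

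From now on, $n$ is large and the instance has Properties 1–5. We regard a node as a face of $[0,1]^n$. It is *open* if it contains a point of weight $b$ that satisfies all the added inequalities. By convexity, it is enough that the node contain a feasible point and a point of weight at least $b$ that satisfies them.

In the units of (1), an open node has LP value $r$, while the optimum is at most $r-1$ by 1(a). So no leaf is open.

Any tree can be extended below its leaves until it has $2^{n-k}$ nodes with $k$ free variables. We call these the nodes of *level $k$*. They partition $\{0,1\}^n$, and those that are open belong to the original tree.

Section 4.1 proves Theorem 3. Section 4.2 gives the central lemma, which Sections 4.3 and 4.4 use to prove the other theorems.

### 4.1 Simple lifted covers save at most a power of log n

Write a member of $\mathcal S$ as $\alpha x\le\beta$. Its coefficients are nonnegative integers, and at most three of them exceed 1. The latter fact is from [8], and we recall the reason. Removing one item from $C$ gives a root with seven items heavier than $3/5$. Exchanging these for four items with coefficients at least 2 would give a feasible point that violates the inequality.

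Let $Q$ be the set of the four heaviest items. Every member of $\mathcal S$ has $\alpha_q\le1$ for some $q\in Q$.

Call a 0-1 point $y$ *critical* if $Q\subseteq y$ and $b<wy\le b+\delta_0$. By 1(e), a critical point is a minimal cover.

**Lemma 12** *A node is open for $\mathcal S$ in each of the following cases.*

*(i) It contains critical points $y,y'$ with $|y\setminus y'|\ge2$ and $|y'\setminus y|\ge2$.*

*(ii) It contains a critical point $y$ and has six free items, three in $y$ and three outside $y$, with weights in $[s,1.1s]$, where $10\delta_0\le s\le1/10$.*

**Proof:** (i) Suppose that a critical point $y$ violates $\alpha x\le\beta$, and choose $q\in Q$ with $\alpha_q\le1$. For $j\notin y$, the point $y-e_q+e_j$ is feasible by 1(e). Since $\alpha y\ge\beta+1$, this forces $\alpha_j=0$. Thus $C\subseteq y$, and minimality gives $C=y$.

So the only member of $\mathcal S$ that $y$ violates is $\sum_{i\in y}x_i\le|y|-1$, and likewise for $y'$. The midpoint of $y$ and $y'$ satisfies both of these inequalities, and hence all of $\mathcal S$. Its weight exceeds $b$, and the node contains the feasible point $y\cap y'$.

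(ii) Keep all coordinates other than the six as in $y$. Let $y^+$ have the six equal to 1, and let $x$ have them equal to $2/3$. Then $wx\ge wy-3.3s+4s>b$. A 0-1 point with at most two of the six equal to 1 is feasible, since it weighs at most $wy-3s+2.2s\le b$.

Take a member $\alpha x\le\beta$ of $\mathcal S$ and $q\in Q$ with $\alpha_q\le 1$. The point $y^+-e_q$ is feasible because $w_q>3/5$, so $\alpha y^+\le\beta+1$. If three or more of the six coefficients are positive, then $\alpha x\le\alpha y^+-1\le\beta$. Otherwise $\alpha x$ is at most the value of $\alpha$ at one of the feasible points just described. So $x$ satisfies $\mathcal S$. ■

**Lemma 13** *A node that is not open for $\mathcal S$ contains $O(\log^3n)$ critical points.*

**Proof:** No minimal cover contains another. By Lemma 12(i), distinct critical points in the node therefore satisfy

$$|y\setminus y'|=1\quad\text{whenever } |y|\le|y'|. \tag{4}$$

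Fix one such point $y$. The others of the same cardinality have the form $y-e_i+e_j$. By (4), any two of them share $i$ or share $j$. It follows that all share $i$ or all share $j$. The weights of the items that vary lie in an interval of length $\delta_0$. By 1(e), each cardinality occurs at most $1+\log n$ times.

It remains to show that $O(\log^2n)$ cardinalities occur. Cover $[10\delta_0,1/10]$ by $\Lambda=O(\log n)$ intervals $[s,1.1s]$ as in Lemma 12(ii). Suppose that more than $(\Lambda+2)(3\Lambda+11)$ cardinalities occur. Choose critical points $y^0,\dots,y^{\Lambda+1}$ in the node whose cardinalities increase by at least $3\Lambda+11$ at each step.

By (4), the set $y^{t+1}\setminus y^t$ weighs at most $1+\delta_0$. At most ten of its items are heavier than $1/10$, so four of its items lie in a common interval. Two steps $t<t'$ use the same interval.

By (4), $y^{t'}$ contains at least three of the four items from step $t$. It contains none of the four from step $t'$. All these items are free, since they take both values in the node. By Lemma 12(ii) the node is open, a contradiction. ■

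**Proof of Theorem 3:** Property 3, applied to the items outside $Q$, shows that there are $\Theta(2^n\delta_0/\sqrt n)$ critical points. Each lies in a leaf, so Lemma 13 gives the lower bound.

For the upper bound, branch in order of decreasing weight. A node with free set $R_k$ and fixed values $u$ needs branching only if $b-w(R_k)<wu\le b$. For $k\le2\log n$, Property 3 bounds the number of these nodes by $O(2^{n-k}w(R_k)/\sqrt n)$. Larger values of $k$ contribute $O(2^n/n^2)$ nodes in all. By 1(d), the tree has $O(2^n\sqrt{\log n}/n^{3/2})$ nodes. ■

### 4.2 A root with slack makes a cut weak

We show that a point with enough fractional coordinates lies in $P$ as soon as its weight is slightly below $b$. We round the point at random and let a reserved set of items correct the weight. Rothvoß and Sanità [14] similarly use three disjoint additive bases, planted in their instance, to fill a knapsack exactly.

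**Definition 14** *Let $G,J$ be disjoint sets of items, where $J$ may be empty. The pair $(G,J)$ is an $\eta$-ruler for $x\in[0,1]^n$ if $1/3\le x_i\le2/3$ on $G$ and the following holds. For every $t\in[-1,1]$ there is a random vector $u\in\{0,1\}^{G\cup J}$ with $E[u_J]=x_J$ that always satisfies*

$$\Big|\sum_{i\in G\cup J}w_i(u_i-x_i)-t\Big|\le\eta . \tag{5}$$

Nothing is required of the mean of $u$ on $G$. With three rulers, the resulting errors can be made to cancel.

**Lemma 15** *Let $G_1,G_2,G_3,J$ be disjoint, and let each $(G_\ell,J)$ be an $\eta$-ruler for $x$. If $wx\le b-2\eta$, then $x\in P$.*

**Proof:** Let $V$ be the set of vectors $v=v^1+v^2+v^3$ such that $v^\ell$ is supported on $G_\ell$, $|wv^\ell|\le\eta$, and $x+v\in[0,1]^n$. We claim that for each $v\in V$ there is $\tilde v\in V$ with

$$x+(\tilde v-v)/3\in P. \tag{6}$$

Fix $\ell$ and put $x'=x-(v-v^\ell)/2$. Since $|v_i|\le2/3$, the point $x'$ lies in the cube. It agrees with $x$ on $G_\ell\cup J$, and $wx'\le wx+\eta$.

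Consider the coordinates of $x'$ outside $G_\ell\cup J$. They form a convex combination of vectors of the same weight with at most one fractional coordinate, namely the vertices of a hyperplane section of a cube. Choose a vertex according to this combination, and round its fractional coordinate without bias. This preserves all means and changes the weight by an amount $\tau$ with $|\tau|\le1$.

Fill in $G_\ell\cup J$ using the ruler with $t=-\tau$. The resulting 0-1 point $y$ satisfies $|wy-wx'|\le\eta$, so it is feasible. Its mean is $x'+\tilde v^\ell$, where $\tilde v^\ell$ is supported on $G_\ell$, $|w\tilde v^\ell|\le\eta$, and $x+\tilde v^\ell\in[0,1]^n$. Averaging these means over $\ell=1,2,3$ proves (6).

Apply (6) repeatedly, starting from $v_0=0$, to obtain $v_1,v_2,\ldots\in V$. The average of the first $N$ resulting points of $P$ is $x+v_N/(3N)$. This tends to $x$, and $P$ is closed. ■

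**Lemma 16** *Let $\bar x\in[0,1]^n$ have weight $b$, and let $G_1,G_2,G_3,J$ be disjoint. Suppose each $(G_\ell,J)$ is an $\eta$-ruler for every $x\in[0,1]^n$ with $\|x-\bar x\|_\infty\le1/n$. Then $\bar x$ satisfies every inequality in $\mathcal A_{2n\eta}$.*

**Proof:** Let $\alpha x\le\beta$ be valid, with a root $z$ of slack at least $2n\eta$. The point $(1-1/n)\bar x+z/n$ has weight at most $b-2\eta$, so it lies in $P$ by Lemma 15. Hence $(1-1/n)\alpha\bar x+\beta/n\le\beta$, which gives $\alpha\bar x\le\beta$. ■

### 4.3 Arbitrary lifting saves a factor exponential in √n

**Proof of Theorem 4:** By 2(a), $\mathcal D_{n^{1/3}}\subseteq\mathcal A_{2n\eta_0}$. Consider the nodes of level $k=124m$ in any tree. At each node, let $G$ be the $24m$ lightest free items and $R'$ the other $100m$.

Call a 0-1 point $y$ *balanced* if $|wy-b|\le1$ and $y$ has at least $25m$ ones and $25m$ zeros in the set $R'$ of its node. By Property 3, the first condition holds for a fraction $\Omega(n^{-1/2})$ of all points. Within each node, the second fails for a fraction at most $2e^{-12m}$, by Hoeffding's inequality. So $\Omega(2^{n-k}/\sqrt n)$ nodes contain a balanced point.

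Take a balanced point $y$ and set its coordinates in $G$ to $1/2$. The weight is now within $1+w(G)/2$ of $b$. By 1(c), the items of $R'$ in $y$ weigh at least $w(G)+40$, and so do those outside $y$. We can therefore adjust the coordinates in $R'$ to reach a point $\bar x$ of weight exactly $b$ in the same node.

Split $G$ into $G_1,G_2,G_3$ of size $8m$. If $\|x-\bar x\|_\infty\le1/n$, then $|Z(x_{G_\ell})|\le1$. By Property 4, $(G_\ell,\emptyset)$ is an $\eta_0$-ruler for $x$. The node is open by Lemma 16, which proves the lower bound with $K=2500$.

For the upper bound, let $R=R_k$ with $k=\lceil1.05\sqrt n\rceil$, and branch on all items outside $R$. This tree has fewer than $2^{n-k+1}\le2^{n-\sqrt n}$ nodes.

Consider a leaf, and let $S$ be the set of items fixed to 1. Suppose that a point $\bar x$ of the leaf has $w\bar x\le b$ but $\bar x\notin P$. It suffices to find a facet-defining member of $\mathcal L$ that cuts it off.

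The set $S$ is feasible. The set $y=S\cup R$ is a cover, since otherwise the whole leaf would lie in $P$. By 1(b) and 1(d), $S$ contains items $p,q$ that are each heavier than $w(R)$. Thus $y-e_p$ and $y-e_q$ are feasible.

Let $F$ be the face of $P$ on which the variables outside $R\cup\{p,q\}$ are fixed as in the leaf. In the remaining variables, $F$ is full-dimensional and closed under decreasing coordinates. The point $\bar x$ violates a facet inequality $\pi x\le\pi_0$ of $F$. This is not a variable bound, so $\pi\ge0$ and the facet has a vertex with $x_p=0$. That vertex is dominated by $y-e_p$, which must therefore also lie on the facet. The same holds for $y-e_q$. Hence

$$\pi_p=\pi_q=\pi y-\pi_0\ge\pi\bar x-\pi_0>0 .$$

This facet of $F$ is a face of $P$, so some facet of $P$ contains it without containing $F$. On the affine hull of $F$, the corresponding inequality is a positive multiple of $\pi x\le\pi_0$, so it cuts off $\bar x$. After scaling, it has the form (2) with $C=\{p,q\}$ and $N_1=y\setminus C$. ■

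### 4.4 The trees stay exponential up to distance n/2

**Proof of Theorem 6:** Choose $\gamma>0$ with $4\gamma<\min\{\varepsilon,1-\sigma\}$. Put

$$L=\lceil300/\gamma^2\rceil,\qquad q=\lceil6n/L\rceil,\qquad \eta=2^{-\sigma n}/n^2,$$

and consider the nodes of level $k=3\lceil\gamma n\rceil+\lceil\sigma n\rceil+q\le(\sigma+4\gamma)n$.

For a uniform 0-1 point $y$ we have $E[Z(y)^2]\le n/4$. The value of $Z$ at the center of a node is the conditional mean of $Z(y)$ on that node. So at least three quarters of the centers have $|Z|\le\sqrt n$. By 1(c), the free items weigh $\Omega(n)$. Each of these nodes therefore contains a point $\bar x$ of weight $b$ whose free coordinates are all $1/2+O(n^{-1/2})$.

Split the free items into $G_1,G_2,G_3$ of size $\lceil\gamma n\rceil$ and $J$ of size $\lceil\sigma n\rceil+q$. Let $G$ be one of the $G_\ell$, and let $\|x-\bar x\|_\infty\le1/n$. We show that $(G,J)$ is an $\eta$-ruler for $x$.

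Fix $t\in[-1,1]$, and let $U$ be the set of 0-1 vectors that satisfy (5). If $x_J$ is not in the convex hull of $\{u_J:u\in U\}$, there is $\alpha\in\mathbb R^J$ with

$$\alpha(u_J-x_J)<0\quad\text{for all }u\in U. \tag{7}$$

After a small perturbation, $\alpha$ has no zero entry. Let $J_1$ index its $q$ entries of largest absolute value, and let $J_0=J\setminus J_1$. Scale $\alpha$ so that $|\alpha_i|\ge L$ on $J_1$ and $|\alpha_i|\le L$ on $J_0$. For $i\in J_0$, let $c_i$ be an integer nearest to $\alpha_i$.

On $J_1$, set $u_i=1$ if $\alpha_i>0$ and $u_i=0$ otherwise. The number $t'=t-Z(u_{J_1})+Z(x_{G\cup J})$ satisfies

$$|t'|\le 1+q/2+O(\sqrt n)\le\gamma^2n/40\le w(G)/4 .$$

Apply Property 5 to $J_0$, $G$, $c$, and $t'$. It extends $u$ to a member of $U$ with $\sum_{i\in J_0}c_i(u_i-\frac12)\ge-n$.

The coordinates in $J_1$ contribute at least $Lq/3\ge2n$ to $\alpha(u_J-x_J)$. Those in $J_0$ contribute at least $-n-n/4-O(\sqrt n)$. Here the second term comes from rounding $\alpha$, and the third from replacing $x_i$ by $1/2$. The total is positive, contradicting (7).

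So $(G,J)$ is a ruler. Since $2n\eta\le2^{-\sigma n}$, Lemma 16 shows that the node is open. The tree has at least $\frac34 2^{n-k}\ge2^{(1-\sigma-\varepsilon)n}$ nodes.

For the upper bound, branch at a node exactly when it has a free variable and contains a feasible point with slack less than $2^{-\sigma n}$. By 2(b), there are at most $n^22^{(1-\sigma)n}$ such nodes. A leaf with no free variable or no feasible point needs no cut. At any other leaf, let $z$ be the best feasible point. The inequality $wx\le wz+n\Delta(x)$ is valid and has the root $z$, so it belongs to $\mathcal A_{2^{-\sigma n}}$. It bounds the LP value at the leaf by $wz$. ■

**Proof of Theorem 5:** (a) Choose $\sigma<1$ with $1-\kappa(\rho)<\sigma<1-\kappa(\rho)+\varepsilon/2$. By 2(c), $\mathcal D_{\rho n}\subseteq\mathcal A_{2^{-\sigma n}}$. Now apply Theorem 6 with $\varepsilon/2$.

(b) Let $d\ge2$. We show that at a node with at most $2d-2$ free variables, the relaxation with $\mathcal D_d$ is contained in $P$. Both statements in (b) follow from this.

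We may assume that the set $S$ of items fixed to 1 is feasible. If $S\cup\{j\}$ is a cover for a free item $j$, it contains a minimal cover that includes $j$. The inequality of that cover lies in $\mathcal D_2$ and forces $x_j=0$.

Let $k$ be the number of other free items. In these variables, the intersection of $P$ with the node is full-dimensional. If $k\le1$, it is described by the variable bounds. Otherwise each of its facets has at least $k$ vertices.

We finish with Plotkin's averaging argument [13]. Among $k$ vertices, each coordinate distinguishes at most $k^2/4$ pairs. Some pair is therefore at distance at most

$$\frac{k\cdot k^2/4}{\binom k2}=\frac{k^2}{2(k-1)}\le\frac k2+1\le d .$$

After a large multiple of $\Delta(x)$ is added to its right-hand side, each of these facet inequalities belongs to $\mathcal D_d$. ■

## 5 Conclusions

On Chvátal's instances, the bound $2^{n/30}$ of Hunsaker and Tovey can be raised to within a power of $\log n$ of the tree size with no cuts. Arbitrary lifting of covers does better, but it saves only a factor $2^{\Theta(\sqrt n)}$ over complete enumeration. For any fixed $\rho<1/2$, a tree of subexponential size must use a cut that has no two roots within distance $\rho n$.

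Several questions remain. We have not determined the constant multiplying $\sqrt n$ in Theorem 4. The upper bound there allows simultaneous lifting, and we do not know whether sequential up- and down-lifting saves more than a polynomial factor. For fixed $\rho$, Theorem 5 places the exponent of $T(\mathcal D_{\rho n})$ between $\kappa(\rho)$ and $1-2\rho$, and its exact value is open. Finally, our proofs apply to branching on variables and do not cover general disjunctions.

## References

[1] Egon Balas and Eitan Zemel. Facets of the knapsack polytope from minimal covers. *SIAM Journal on Applied Mathematics*, 34(1):119–148, 1978.

[2] Wei-Kun Chen and Yu-Hong Dai. On the complexity of sequentially lifting cover inequalities for the knapsack polytope. *Science China Mathematics*, 64:211–220, 2021.

[3] Vašek Chvátal. Hard knapsack problems. *Operations Research*, 28(6):1402–1411, 1980.

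[4] David Conlon, Jacob Fox, and Huy Tuan Pham. Subset sums, completeness and colorings. arXiv:2104.14766, 2021.

[5] Santanu S. Dey, Yatharth Dubey, and Marco Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198:539–559, 2023.

[6] Max Gläser and Marc E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2024.

[7] Zonghao Gu, George L. Nemhauser, and Martin W. P. Savelsbergh. Lifted cover inequalities for 0-1 integer programs: Complexity. *INFORMS Journal on Computing*, 11(1):117–123, 1999.

[8] Brady Hunsaker and Craig A. Tovey. Simple lifted cover inequalities and hard knapsack problems. *Discrete Optimization*, 2(3):219–228, 2005.

[9] R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6:105–109, 1974.

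[10] Stasys Jukna and Georg Schnitger. Yet harder knapsack problems. *Theoretical Computer Science*, 412:6351–6358, 2011.

[11] Martin Kneser. Summenmengen in lokalkompakten abelschen Gruppen. *Mathematische Zeitschrift*, 66:88–110, 1956.

[12] George S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12(1):51–62, 1998.

[13] Morris Plotkin. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6(4):445–450, 1960.

[14] Thomas Rothvoß and Laura Sanità. 0/1 polytopes with quadratic Chvátal rank. *Operations Research*, 65(1):212–220, 2017.
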